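\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{\Large\bf Contextual Dynamic Pricing under Unknown Strongly Convex
Manipulation Costs: Minimax Regret $\Theta(T^{1/3})$ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Buyers who face personalized prices can pay to distort the features that the
seller sees. Liu, Yang, Wang and Sun studied this problem with a known noise
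distribution and a quadratic manipulation cost. With $d$ features and $T$ periods,
they obtained regret $O(\sqrt{dT})$ when the cost is known, and $O(d\sqrt T/\tau)$
when it is unknown and a fraction $\tau$ of the buyers return. We determine the
minimax regret, up to constant factors, in their model and in its extension to
general costs. For quadratic costs, known or unknown, it is $d\log(1+T^{1/3}/d)$.
For arbitrary unknown strongly convex costs it is $T^{1/3}$, whatever the dimension.
For costs of smoothness $s$ it is $d\log(1+T^{1/3}/d)+T^{1/(2s+1)}$. One
polynomial-time policy attains all these rates. It needs no exploration phase, no
repeat buyers and no knowledge of the cost class or the horizon, and the features may
be adversarial. Hidden differences between buyers' costs add one further term, whose
order we also determine. The lower bound $T^{1/(2s+1)}$ holds even if the seller
knows the valuation parameter and recognizes every returning buyer.
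\end{abstract}

\section{Introduction}

Online sellers adjust their offers to what they can observe about a customer
\citep{Hannak2014}, and customers can change what is observed. A loan applicant can
move money between accounts or commission a favorable appraisal. The cost of such
steps rarely has a simple form. Some entries of an application cannot be changed,
some can move in one direction only, and some are cheap to inflate until documents
are requested. A seller is unlikely to know even the shape of this cost.

\citet{Liu2025} introduced feature manipulation into contextual dynamic pricing. In
their model the valuation depends on the true features, while the seller sees only a
manipulated report and whether a sale occurs. The cost is a quadratic form. Their
policy sets aside periods with random prices, in which buyers have no reason to lie,
and estimates the valuation parameter from these periods. An unknown cost is learned
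by comparing the honest and manipulated reports of returning buyers. We ask how much
revenue must be lost in this problem, and how the answer changes when the form of the
cost is unknown.

\subsection{Our Contribution}

Put
\[
\Gamma_d(T)=d\log\bigl(1+T^{1/3}/d\bigr).
\]
This quantity is logarithmic in $T$ for fixed $d$, and it never exceeds $T^{1/3}$.
The table compares our results with Theorems 2 and 3 of \citet{Liu2025}, where $\tau$
is the repeat buyer rate.

\begin{center}
\begin{tabular}{lll}
\hline
Manipulation cost & \citet{Liu2025} & This paper\\
\hline
Quadratic, known & $O(\sqrt{dT})$ & $\Theta(\Gamma_d(T))$\\
Quadratic, unknown & $O(d\sqrt T/\tau)$ & $\Theta(\Gamma_d(T))$, with $\tau=0$\\
Unknown, smoothness $s$ & not covered & $\Theta(\Gamma_d(T)+T^{1/(2s+1)})$\\
Unknown, only strongly convex & not covered & $\Theta(T^{1/3})$\\
\hline
\end{tabular}
\end{center}

We keep their benchmark, their model of buyer behavior and their norm bounds on the
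features and the parameter. We drop their assumptions that the features are
i.i.d.\ and have a nonsingular second moment matrix. All the upper bounds come from a
single polynomial-time policy (Theorem~\ref{thm:upper}), which also tolerates costs
that differ between buyers. The lower bounds (Theorem~\ref{thm:lower}) hold for every
$d$ and $T$. The last two require the pricing function to have positive curvature, as
it does for normal and logistic noise. Strong convexity cannot be weakened to
convexity (Theorem~\ref{thm:linear}).

The policy rests on the following observation. For any strongly convex cost, the report
$x$ of a buyer with mean valuation $u$ satisfies $\theta_0^\top x=H(u)$, where
$\theta_0$ is the valuation parameter and $H$ is increasing and bi-Lipschitz. Fitting
$u=H^{-1}(\theta_0^\top x)$ to sales data is a nonconvex problem. However, for any
guess $a$ of $u$, the quantity $\theta_0^\top x-H(a)$ is comparable to the error $u-a$,
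and it is \emph{linear} in the unknown pair $(\theta_0,H)$. We let every candidate pair
bet on the sign of the seller's error, and we choose guesses that keep the bettors'
total wealth from growing. The true pair would gain log-wealth in proportion to the
regret, so the regret must be small. Linearity makes the distribution of wealth
log-concave within each of polynomially many models, so the guesses can be computed.

\subsection{Related Literature}

\subsubsection{Contextual Dynamic Pricing}
With truthful buyers and known log-concave noise, logarithmic regret was obtained by
\citet{Javanmard2019} for stochastic features and by \citet{Xu2021} for adversarial
features. \citet{Tullii2024} and \citet{Gong2024} treat unknown noise and nonlinear
valuations, without manipulation. When the price sensitivity or the noise scale is
unknown, regret of order $\sqrt T$ can be unavoidable \citep{Broder2012,Xu2021}. The
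$\Omega(\sqrt T)$ argument in Section S.1 of \citet{Liu2025} is of this kind, because
its instances have different noise scales. It does not apply when the noise
distribution is known, as their upper bounds assume. Our results show that $\sqrt T$
is not the optimal rate in that case.

\subsubsection{Strategic Feature Manipulation}
Costly manipulation of features has been studied extensively in classification
\citep{Hardt2016,Dong2018}. In pricing, the closest work to ours is \citet{Liu2025}.
\citet{LiuSun2025} consider the misreporting of a group label under a fairness
constraint. \citet{Zou2026} extend the model of \citet{Liu2025} to verified features,
sparse parameters and unknown noise. They retain the quadratic cost, the exploration
phases and the use of repeat buyers to learn the cost. We know of no earlier bound
below $\sqrt T$ for the model of \citet{Liu2025}, and of none for a nonparametric class
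of costs in that model.

\subsubsection{Single-Index Models and Defensive Forecasting}
The relation $u=H^{-1}(\theta_0^\top x)$ is a monotone single-index model
\citep{Kalai2009,Kakade2011}. Testing a prediction by correlating its residual with
the difference between a linear score and an inverse link is the omnigap of
\citet{Hu2024}, which is implicit in \citet{Gopalan2023}. Forecasting so that a mixture
of bettors cannot profit is defensive forecasting \citep{Vovk2005,Vovk2007}, and
randomizing between two adjacent forecasts goes back to \citet{Foster1999}. Our wealth
function has the second-order form used by \citet{Koolen2015}. Comparing a prior with
a translate of itself follows \citet{Dalalyan2008} and \citet{Gerchinovitz2013}, and
priors on finite differences are standard in smoothing \citep{Lang2004}. We combine
these tools to obtain rates faster than $\sqrt T$ with no extra logarithmic factors.
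The lower bounds use the van Trees inequality \citep{Gill1995} and Assouad's method
\citep{Tsybakov2009}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and
$\mathbf e_j$ for the $j$-th coordinate vector. The Laplace law $\Lap(b)$ has density
$e^{-|x|/b}/(2b)$, mean absolute value $b$ and variance $2b^2$. Relative entropy and
total variation distance are $\KL$ and $\TV$. The symbols $\lesssim$ and $\gtrsim$ hide
positive constants that depend only on the quantities
$F,g,B,W_x,W_\theta,\lambda,M,s$ introduced below. They never depend on $d$, on $T$ or
on the particular cost.

\subsection{Paper Organization}
Section~\ref{sec:setting} sets up the model, Section~\ref{sec:policy} describes the
policy, and Section~\ref{sec:regret} states the upper and lower bounds. Open questions
and all proofs are in the supplement.

\section{Problem Setting}\label{sec:setting}

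The buyer at time $t$ has true features $\tilde x_t^0\in\R^d$, and
$x_t^0=(\tilde x_t^{0\top},1)^\top$. Her valuation is
\[
v_t=u_t+z_t,\qquad u_t=\theta_0^\top x_t^0,
\]
where $\theta_0=(\beta_0^\top,\alpha_0)^\top$ is unknown. We call $u_t$ her
\emph{index}. The seller posts $p_t\in[0,B]$ and observes
$y_t=\mathbb I(v_t\ge p_t)$. The noise $z_t$ has a known distribution function $F$ and
is independent of the past, of the current buyer's features and cost, and of $p_t$.
The features and costs may be chosen by an adversary who sees all earlier periods.

\begin{assumption}\label{as:norm}
$\|x_t^0\|\le W_x$ and $\|\theta_0\|_1\le W_\theta$ for known constants $W_x>1$ and
$W_\theta>0$.
\end{assumption}

These are the norms of \citet{Liu2025}. The condition $W_x>1$ leaves room for features
besides the intercept. Every index lies in $U=[-W,W]$, where $W=W_xW_\theta$.

\subsection{Clairvoyant Policy and Performance Metric}

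Price $p$ earns $\rev(p,u)=p[1-F(p-u)]$ in expectation from a buyer with index $u$.
Let $f=F'$ and $\phi(z)=z-[1-F(z)]/f(z)$. A seller who knows $u$ posts the price $g(u)$
that solves $\phi(g(u)-u)=-u$. With $\gap(p,u)=\rev(g(u),u)-\rev(p,u)$, the regret of a
policy on a given instance is
\[
\Reg(T)=\E\sum_{t=1}^T\gap(p_t,u_t).
\]

\begin{assumption}\label{as:noise}
On $[-W,B+W]$, the density $f$ is continuously differentiable, $0<f_0\le f\le M_f$,
$0<F<1$, and $1-F$ is log-concave. The pricing function $g$ maps $U$ into $(0,B)$. It
is defined on all of $\R$, where it is convex and twice continuously differentiable
with $0<g'\le1$.
\end{assumption}

Convexity of $g$ is the convention adopted in Remark 2 of \citet{Liu2025}; see
Remark~\ref{rem:nonconvex} for what holds without it. The bounds on $f$ take the place
of their steepness and flatness constants. Normal and logistic noise satisfy
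Assumption~\ref{as:noise} whenever $B>g(W)$. For both, $g$ is smooth and $g''>0$,
because $(1-F)/f$ has a positive second derivative.

\subsection{Feature Manipulation}

Before each buyer arrives, the seller announces one of two modes. In an
\emph{exploration} period the price is fixed before the arrival, by any possibly
random rule, and the buyer reveals $\tilde x_t^0$. In a \emph{personalized} period the
seller announces $g$ and keeps her assessment rule private. As in \citet{Liu2025}, the
buyer then expects to pay $g(\theta_0^\top x)$ for a report $x$. If her cost function
is $c$, she reports $\tilde x_t=\tilde x_t^0+\delta_c(u_t)$, where
\begin{equation}\label{eq:br}
\delta_c(u)=\operatorname*{argmin}_{\delta\in\R^d}
\bigl\{g(u+\beta_0^\top\delta)+c(\delta)\bigr\}.
\end{equation}
The seller sees $x_t=(\tilde x_t^\top,1)^\top$ and then chooses the price.

\begin{assumption}\label{as:cost}
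The cost $c_t$ of buyer $t$ belongs to the class $\cC_1$ of lower semicontinuous
functions $c:\R^d\to[0,\infty]$ such that $c(0)=0$ and $c-\frac\lambda2\|\cdot\|^2$ is
convex. The constant $\lambda>0$ need not be known.
\end{assumption}

The class $\cC_1$ allows asymmetric costs and kinks. Through the value $+\infty$, it
also allows features that are verified or can be changed only within limits. Fix
$M>0$. For an integer $s\ge2$, let $\cC_s$ consist of the costs in $\cC_1$ that are
$s+1$ times continuously differentiable on $\R^d$ and whose derivatives of orders
$3,\dots,s+1$ have operator norm at most $M$. We use the label $\cC_\infty$ for the
quadratic costs $\frac12\delta^\top A\delta$ with $A\succeq\lambda I$. This is the class
of \citet{Liu2025}, and it is contained in every $\cC_s$.

Define the \emph{response map} $H_c(u)=u+\beta_0^\top\delta_c(u)$. In a personalized
period,
\begin{equation}\label{eq:index}
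\theta_0^\top x_t=H_{c_t}(u_t).
\end{equation}
For $\kappa\ge0$, let $H^\kappa$ be the inverse of $w\mapsto w+\kappa g'(w)$. Put
\[
R=(1+W_\theta)(W_x+W_\theta/\lambda),\qquad
L=1+\frac{W_\theta^2}{\lambda}\max_{|w|\le R}g''(w).
\]

\begin{lemma}\label{lem:response}
Let Assumptions \ref{as:norm}--\ref{as:cost} hold and let $c\in\cC_1$.
\begin{enumerate}
\item[(i)] The minimizer in \eqref{eq:br} is unique and has norm at most
$W_\theta/\lambda$. Hence $\|x_t\|\le R$, and $|H_c|\le R$ on $U$.
\item[(ii)] For $u\ge u'$ in $U$, we have $(u-u')/L\le H_c(u)-H_c(u')\le u-u'$.
\item[(iii)] If $c\in\cC_s$ with $s<\infty$ and $g\in C^{s+1}$, then $H_c^{(s-1)}$ is
Lipschitz on $U$ with constant $\lesssim1$.
\item[(iv)] If $c(\delta)=\frac12\delta^\top A\delta$, then $H_c=H^\kappa$ with
$\kappa=\beta_0^\top A^{-1}\beta_0\le W_\theta^2/\lambda$. Moreover
$|H^\kappa-H^{\kappa'}|\le|\kappa-\kappa'|$ for all $\kappa,\kappa'\ge0$.
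\end{enumerate}
\end{lemma}

\subsection{Linear Regret without Strong Convexity}

By Lemma~\ref{lem:response}(ii), buyers with the same cost and different indices send
different reports. This can fail for a cost that is merely convex.

\begin{theorem}\label{thm:linear}
Let Assumptions \ref{as:norm} and \ref{as:noise} hold with $g''(0)>0$. There is an
instance with i.i.d.\ features and a common cost proportional to $\|\delta\|_1$ on which
every policy has $\Reg(T)\gtrsim T$, even if the instance is known to the seller.
\end{theorem}

\section{Strategic Pricing with Unknown Manipulation Cost}\label{sec:policy}

Our policy uses only personalized periods. It forms an assessment $a_t\in U$ of the
index and posts $g(a_t)$. It runs in episodes $k=0,1,\dots$ of lengths
$\ell_k=2^{2^k}$ and starts afresh in each. We describe one episode, of length $\ell$,
and count time from its start.

\subsection{Models for the Response Map}

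A \emph{model} $j$ consists of a parameter $\vartheta$ that includes a vector
$\theta\in\R^{d+1}$, a prior $\Pi_j$ on $\vartheta$, and a function
$H_\vartheta:U\to\R$. For each $n\in[\ell]$ put $d_n=\min\{d,n^{1/3}\}$ and form the
following models. In all of them the coordinates of $\theta$ are independent
$\Lap(W_\theta/d_n)$ variables.

\emph{Quadratic models.} For each $\kappa\in\{i/\sqrt\ell:i\in[\ell]\}$, take
$\vartheta=\theta$ and $H_\vartheta=H^\kappa$.

\emph{Interpolation models.} For each integer $s\ge1$ with $s^{2s+1}\le n$, put
$N=\lceil n^{1/(2s+1)}\rceil\ge s$ and take knots $\bar a_i=-W+2Wi/N$ for
$0\le i\le N$. The parameter is $\vartheta=(\theta,\xi_0,\dots,\xi_N)$. Let
$H_\vartheta(a)$ be the value at $a$ of the polynomial of degree less than $s$ that
equals $\xi_i$ at each of the $s$ knots $\bar a_i$ nearest to $a$, with ties broken to
the left. Write $\nabla\xi_i=\xi_i-\xi_{i-1}$. Under the prior, the variables
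\[
\xi_0,\dots,\xi_{s-1}\sim\Lap(1),\qquad
\nabla^s\xi_s,\dots,\nabla^s\xi_N\sim\Lap(N^{-s})
\]
are independent of each other and of $\theta$.

The set $\mathcal J$ of all these models has at most $2\ell^2$ elements. We do not
require $H_\vartheta$ to be monotone or continuous.

\subsection{Betting against the Assessment}

Define the residual and, with $\eta=f_0/2$, the bet of $\vartheta$ against an
assessment $a$:
\[
r_t=y_t-1+F(g(a_t)-a_t)\in[-1,1],\qquad
m_t(\vartheta,a)=\eta\,[\theta^\top x_t-H_\vartheta(a)].
\]
The residual has positive mean exactly when $a_t<u_t$. Within model $j$, we reweight
the prior by the success of past bets:
\begin{equation}\label{eq:post}
\Pi_{j,t}(d\vartheta)=\frac1{Z_{j,t}}
\exp\Bigl\{\sum_{i<t}\bigl[r_im_i(\vartheta,a_i)-\tfrac12m_i(\vartheta,a_i)^2\bigr]\Bigr\}
\Pi_j(d\vartheta),
\end{equation}
where $Z_{j,t}$ is the normalizing constant. Since $m_i$ is affine in $\vartheta$,
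this distribution is log-concave. The average bet of the model is
\[
S_{j,t}(a)=\int\psi(m_t(\vartheta,a))\,\Pi_{j,t}(d\vartheta),
\qquad \psi(m)=e^{-m^2/2}\sinh m .
\]
Let $\widehat S_{j,t}(a)$ be the corresponding empirical mean over
$\lceil8\ell^2\log(2\ell+2)\rceil$ fresh independent draws from a law within total
variation $1/(4\ell)$ of $\Pi_{j,t}$.

\subsection{Pricing Policy}

Algorithm~\ref{alg} looks for an assessment at which the bets in the two directions
cancel. It uses only $F$, $g$, $B$, $W_x$ and $W_\theta$.

\begin{algorithm}[ht]
\caption{Strategic pricing with unknown cost (one episode of length $\ell$)}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $\mathcal A=\{-W+2Wi/\ell:0\le i\le\ell\}$ and
$\omega_{j,1}=1/|\mathcal J|$ for $j\in\mathcal J$.
\FOR{$t=1,\dots,\ell$}
\STATE Announce a personalized period and receive $x_t$.
\STATE Compute
$\widehat S_t(a)=\sum_j\omega_{j,t}\widehat S_{j,t}(a)/\sum_j\omega_{j,t}$ for
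$a\in\mathcal A$.
\IF{$\widehat S_t(-W)\le0$}
\STATE Set $a_t=-W$.
\ELSIF{$\widehat S_t(W)\ge0$}
\STATE Set $a_t=W$.
\ELSE
\STATE Find adjacent $a<a'$ in $\mathcal A$ with
$\widehat S_t(a)>0\ge\widehat S_t(a')$. Draw $a_t\in\{a,a'\}$ so that
$\widehat S_t(a_t)$ has mean zero.
\ENDIF
\STATE Post $p_t=g(a_t)$ and observe $y_t$.
\STATE Set $\omega_{j,t+1}=\omega_{j,t}[1+r_t\widehat S_{j,t}(a_t)]$ for
$j\in\mathcal J$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

Assumptions \ref{as:norm}--\ref{as:cost} are in force from now on. Define
\[
\Psi_s(d,T)=\Gamma_d(T)+T^{1/(2s+1)}\quad(s<\infty),
\qquad \Psi_\infty(d,T)=\Gamma_d(T).
\]

\subsection{Regret Upper Bound}

If the assessment at time $t$ is $a$, the residual has conditional mean
\[
\rho_t(a)=F(g(a)-a)-F(g(a)-u_t).
\]
Our first lemma says that no fixed mixture of bettors gains much against the policy.

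\begin{lemma}\label{lem:bet}
Consider an episode of length $\ell$, a model $j$, and $n\le\ell$. For every nonrandom
distribution $Q$ of $\vartheta$ with finite second moments,
\[
\E\sum_{t=1}^n\int\bigl[\rho_t(a_t)m_t(\vartheta,a_t)-\tfrac12m_t(\vartheta,a_t)^2\bigr]
Q(d\vartheta)\le\KL(Q\|\Pi_j)+\log(2\ell^2)+2WM_f+6 .
\]
\end{lemma}

The second lemma provides a mixture that is close to the truth and not far from a
prior.

\begin{lemma}\label{lem:approx}
Let $c\in\cC_s$ and $n\le\ell$. If $s<\infty$, suppose that $g\in C^{s+1}$ and
$n\ge s^{2s+1}$. If $s=\infty$, suppose that $n\ge W_\theta^4/\lambda^2$. Then there are
a model $j$ and a nonrandom distribution $Q$ with finite second moments such that
\[
\KL(Q\|\Pi_j)+n\sup_{\|x\|\le R,\,a\in U}
\int\bigl[(\theta-\theta_0)^\top x-H_\vartheta(a)+H_c(a)\bigr]^2Q(d\vartheta)
\lesssim\Psi_s(d,n).
\]
\end{lemma}

We measure how far the buyers are from sharing a fixed cost $c$ by
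\[
V_T(c)=\sum_{t=1}^T\bigl[H_{c_t}(u_t)-H_c(u_t)\bigr]^2 .
\]

\begin{theorem}\label{thm:upper}
Let $s\in\{1,2,\dots\}\cup\{\infty\}$, and suppose that $g\in C^{s+1}$ if $s<\infty$.
For all $d,T\ge1$ and every $c\in\cC_s$, the policy of Section~\ref{sec:policy}
satisfies
\[
\Reg(T)\lesssim\Psi_s(d,T)+\E V_T(c).
\]
In particular, if the buyers share any cost in $\cC_1$, then $\Reg(T)\lesssim T^{1/3}$.
If they share a quadratic cost, then $\Reg(T)\lesssim d\log(1+T^{1/3}/d)$. The policy
uses a number of arithmetic operations and evaluations of $F$, $g$, $H^\kappa$ and
elementary functions that is polynomial in $d$ and $T$.
\end{theorem}

The bound has three parts. The term $\Gamma_d(T)$ pays for learning $\theta_0$. It
stays below $T^{1/3}$ in every dimension because Assumption~\ref{as:norm} pairs an
$\ell_1$ bound on $\theta_0$ with an $\ell_2$ bound on the features. The term
$T^{1/(2s+1)}$ pays for learning the response map. This is a one-dimensional rate,
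although the unknown cost is a function of $d$ variables. The last term pays for hidden
differences between buyers. For quadratic costs with matrices $A_t$ and $A$,
Lemma~\ref{lem:response}(iv) gives
$V_T(c)\le W_\theta^4\sum_t\|A_t^{-1}-A^{-1}\|^2$.

\subsection{Regret Lower Bounds}

Each of the three parts is necessary. The next theorem covers all policies, including
those that use exploration periods.

\begin{theorem}\label{thm:lower}
Fix $d,T\ge1$ and any policy.
\begin{enumerate}
\item[(a)] There is an instance with i.i.d.\ features and a common quadratic cost on
which $\Reg(T)\gtrsim\Gamma_d(T)$. This holds even if the seller is told the cost.
\item[(b)] Suppose that $g''(0)>0$ and $s<\infty$. There is an instance with i.i.d.\
features and a common cost in $\cC_s$ on which $\Reg(T)\gtrsim T^{1/(2s+1)}$. This
holds even if the seller is told $\theta_0$, and the buyers are drawn from a finite
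population whose members have fixed features and visible identities.
\item[(c)] Let $V\in[0,T]$. There are a quadratic cost $c$ and an instance with i.i.d.\
pairs $(\tilde x_t^0,c_t)$, with every $c_t$ quadratic, on which $V_T(c)\le V$ and
$\Reg(T)\gtrsim V$.
\end{enumerate}
\end{theorem}

Under the conditions of Theorems \ref{thm:upper} and \ref{thm:lower}, the minimax
regret over instances with $V_T(c)\le V$ for some $c\in\cC_s$ is therefore of order
\[
\Psi_s(d,T)+V\qquad\text{for all }d,T\ge1\text{ and }0\le V\le T .
\]
Part (a) is proved by making manipulation very expensive, so it reflects only the
difficulty of learning $\theta_0$. Thus an unknown quadratic cost does not change the
minimax order from that of truthful buyers. Part (b) shows that for general costs,
matching the honest and manipulated reports of returning buyers cannot remove the term
$T^{1/(2s+1)}$.

\newpage
\setcounter{section}{0}
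\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Section~\ref{s:future} lists open questions. Sections \ref{s:setting}, \ref{s:upper}
and \ref{s:lower} prove the results on manipulation, the upper bound and the lower
bounds. Section~\ref{s:tech} collects the technical lemmas. Throughout,
$W_0=\frac12\sqrt{W_x^2-1}$, so that any $\tilde x_t^0$ of norm at most $2W_0$ satisfies
Assumption~\ref{as:norm}.

\section{Future Directions}\label{s:future}

Our results are theoretical, and we report no experiments. The running time is a
polynomial of high degree, so a policy with the same guarantees that avoids sampling
would be useful. We have not optimized the dependence on $\lambda$. We have also kept
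two premises of \citet{Liu2025}: the noise distribution is known, and buyers respond to
$g(\theta_0^\top x)$ rather than to the seller's actual assessment rule. Our theorems
make no claim when either premise is dropped.

\section{Proofs for Feature Manipulation}\label{s:setting}

\subsection{Proof of Lemma \ref{lem:response}}

(i) The objective in \eqref{eq:br} is proper, lower semicontinuous and strongly convex.
It has a unique minimizer $\delta$, characterized by
\begin{equation}\label{eq:foc}
-g'(w)\beta_0\in\partial c(\delta),\qquad w=u+\beta_0^\top\delta .
\end{equation}
The subdifferential $\partial c$ is $\lambda$-strongly monotone and
$0\in\partial c(0)$. Hence
$\lambda\|\delta\|^2\le-g'(w)\beta_0^\top\delta\le W_\theta\|\delta\|$, which gives (i).

(ii) Let $(\delta,w)$ and $(\delta',w')$ correspond to $u,u'\in U$, labeled so that
$w\ge w'$. Put $q=g'(w)-g'(w')\ge0$ and
\[
y=-\beta_0^\top(\delta-\delta')=(u-u')-(w-w').
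\]
Strong monotonicity gives $\lambda\|\delta-\delta'\|^2\le qy$. If $q=0$, then $y=0$.
Otherwise $y\ge0$ and $y^2\le W_\theta^2\|\delta-\delta'\|^2\le W_\theta^2qy/\lambda$.
In both cases $0\le y\le W_\theta^2q/\lambda\le(L-1)(w-w')$. Therefore
$w-w'\le u-u'\le L(w-w')$.

(iii) For $s=1$ this is (ii). For $s\ge2$, the gradient $\nabla c$ is a $C^s$ bijection
of $\R^d$ with $\nabla^2c\succeq\lambda I$. Each derivative of $(\nabla c)^{-1}$ of
order at most $s$ is a sum of compositions of $(\nabla^2c)^{-1}$ and
$\nabla^3c,\dots,\nabla^{s+1}c$, with a number of terms that depends only on $s$. Its
operator norm is therefore $\lesssim1$. By \eqref{eq:foc}, $H_c$ is the inverse of
\begin{equation}\label{eq:G}
G(w)=w-\beta_0^\top(\nabla c)^{-1}(-g'(w)\beta_0).
\end{equation}
On $[-R,R]$ the derivatives of $G$ up to order $s$ are $\lesssim1$ in absolute value,
and $G'=1+g''\,\beta_0^\top(\nabla^2c)^{-1}\beta_0\ge1$. The inverse function theorem
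gives $|H_c^{(s)}|\lesssim1$ on $U$.

(iv) Here \eqref{eq:foc} reads $\delta=-g'(w)A^{-1}\beta_0$, so $u=w+\kappa g'(w)$.
Now let $w=H^\kappa(u)$ and $w'=H^{\kappa'}(u)$. The map $v\mapsto v+\kappa g'(v)$ has
slope at least one, and its values at $w$ and $w'$ differ by
$|\kappa-\kappa'|g'(w')\le|\kappa-\kappa'|$. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

Take $\beta_0=W_\theta\mathbf e_1$, $\alpha_0=0$ and
$c(\delta)=W_\theta g'(0)\|\delta\|_1$. A buyer with index $u\ge0$ changes only her first
feature, and she chooses the reported index $w$ to minimize
\[
g(w)+g'(0)|u-w|\ge g(w)-g'(0)w+g'(0)u\ge g(0)+g'(0)u .
\]
Since $g$ is convex and $g''(0)>0$, equality holds throughout exactly when $w=0$. Let
$\tilde x_t^0$ be $0$ or $W_0\mathbf e_1$ with equal probabilities. Both types report
$0$, so in either mode $p_t$ is independent of $u_t$. By Lemma~\ref{lem:gap}, each
period costs at least $\frac{f_0}2\operatorname{Var}g(u_t)\gtrsim1$. \qed

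\section{Proofs for the Strategic Pricing Policy}\label{s:upper}

\subsection{Proof of Lemma \ref{lem:bet}}

For $|r|\le1$, convexity gives $e^{rm}\le\cosh m+r\sinh m$. Since
$\cosh m\le e^{m^2/2}$, we have, for all real $m$,
\begin{equation}\label{eq:psi}
e^{rm-m^2/2}\le1+r\psi(m),\qquad
|\psi(m)|\le\tfrac12e^{|m|-m^2/2}\le\tfrac12e^{1/2}<\tfrac56 .
\end{equation}
In particular the weights stay positive. Their sum $\Omega_t=\sum_j\omega_{j,t}$
satisfies $\Omega_1=1$ and $\Omega_{t+1}=\Omega_t[1+r_t\widehat S_t(a_t)]$.

We first bound $\Omega_{n+1}$ from above. Condition on the past, the current buyer and
the Monte Carlo draws at time $t$. The conditional mean of $r_t\widehat S_t(a_t)$
equals that of $\rho_t(a_t)\widehat S_t(a_t)$. Since $\rho_t(-W)\ge0\ge\rho_t(W)$, it is
nonpositive in the first two cases of Algorithm~\ref{alg}. In the third case let $q$ be
the probability of $a$, so that $q\widehat S_t(a)+(1-q)\widehat S_t(a')=0$. The
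conditional mean is then
\[
q\widehat S_t(a)[\rho_t(a)-\rho_t(a')]\le2WM_f/\ell,
\]
because $|\rho_t'|\le M_f(1-g')+M_fg'=M_f$. Using $\log(1+x)\le x$, we obtain
\begin{equation}\label{eq:Omega}
\E\log\Omega_{n+1}\le2WM_f .
\end{equation}

We next bound $\Omega_{n+1}$ from below. Let
$\epsilon_t=\max_{a\in\mathcal A}|\widehat S_{j,t}(a)-S_{j,t}(a)|$. The bias of the
sampler contributes at most $1/(2\ell)$ to $\epsilon_t$. By Hoeffding's maximal
inequality, the expected largest deviation of $\ell+1$ means of $K$ independent
$[-1,1]$-valued variables is at most $\sqrt{2\log(2\ell+2)/K}$. For our sample size this
is at most $1/(2\ell)$. Thus $\E\epsilon_t\le1/\ell$. By \eqref{eq:post} and
\eqref{eq:psi},
\[
Z_{j,t+1}/Z_{j,t}\le1+r_tS_{j,t}(a_t).
\]
The logarithm is $6$-Lipschitz on $[1/6,\infty)$ and $Z_{j,1}=1$, so
\[
\log\Omega_{n+1}\ge\log\omega_{j,n+1}
\ge-\log(2\ell^2)+\log Z_{j,n+1}-6\sum_{t=1}^n\epsilon_t .
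\]
Changing measure to $Q$ and applying Jensen's inequality gives
\[
\log Z_{j,n+1}\ge\sum_{t=1}^n\int
\bigl[r_tm_t(\vartheta,a_t)-\tfrac12m_t(\vartheta,a_t)^2\bigr]Q(d\vartheta)
-\KL(Q\|\Pi_j).
\]
Take expectations. As $Q$ is nonrandom, $r_t$ may be replaced by its conditional mean
$\rho_t(a_t)$. Combining the result with \eqref{eq:Omega} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:approx}}

We use a model built for the given $n$. Under $Q$ the vector $\theta$ and the knot
values, if any, are independent. The relative entropies then add, and
$(x+y)^2\le2x^2+2y^2$ lets us treat the two error terms separately.

\emph{The valuation parameter.} Let $b=W_\theta/d_n$ and $b'=W_\theta\sqrt{d_n/n}$.
Then $b'\le b$, because $d_n^3\le n$. Under $Q$, let the coordinates of
$\theta-\theta_0$ be independent $\Lap(b')$ variables. The relative entropy of this part
is
\[
(d+1)\Bigl(\log\frac b{b'}-1\Bigr)+\frac{\E_Q\|\theta\|_1}b
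\le(d+1)\log\frac b{b'}+\frac{\|\theta_0\|_1}b
\le\frac{d+1}2\log\frac n{d_n^3}+d_n .
\]
Either $d_n=d$ or the last logarithm vanishes, so this is at most $d_n\log(en/d_n^3)$.
For $\|x\|\le R$ we also have
\[
n\,\E_Q[(\theta-\theta_0)^\top x]^2=2nb'^2\|x\|^2\le2W_\theta^2R^2d_n .
\]
Both quantities are $\lesssim\Gamma_d(n)$ by Lemma~\ref{lem:Gamma}.

\emph{The response map when $s=\infty$.} By Lemma~\ref{lem:response}(iv),
$H_c=H^\kappa$ with $0\le\kappa\le W_\theta^2/\lambda\le\sqrt\ell$. Some quadratic model
therefore has $|H_\vartheta-H_c|\le1/\sqrt\ell$, and $n(H_\vartheta-H_c)^2\le1$.

\emph{The response map when $s<\infty$.} Use the interpolation model of order $s$ and
put $\nu=N^{-s}$. Under $Q$, let the variables $\xi_i-H_c(\bar a_i)$ be independent
$\Lap(\nu)$. The linear map from $\xi$ to
$(\xi_0,\dots,\xi_{s-1},\nabla^s\xi_s,\dots,\nabla^s\xi_N)$ is triangular with unit
diagonal. The relative entropy of this part is therefore
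\[
s\log\frac1\nu-(N+1)+\sum_{i<s}\E_Q|\xi_i|+\frac1\nu\sum_{i=s}^N\E_Q|\nabla^s\xi_i| .
\]
We have $\E_Q|\xi_i|\le R+1$. By Lemma~\ref{lem:response}(iii), the $s$-th differences
of $H_c(\bar a_i)$ are $\lesssim\nu$ in absolute value, and the noise adds at most
$2^s\nu$ to $\E_Q|\nabla^s\xi_i|$. Since $s\log(1/\nu)=s^2\log N$, the relative entropy
is $\lesssim N$.

The $s$ knots nearest to $a$ lie within $2Ws/N$ of $a$. Each Lagrange weight thus has
absolute value at most $s^{s-1}$, and $\operatorname{Var}_QH_\vartheta(a)\lesssim\nu^2$.
Interpolation reproduces the Taylor polynomial of $H_c$ at $a$ of degree $s-1$. The
Taylor remainder at these knots is $\lesssim\nu$ in absolute value, so
$|\E_QH_\vartheta(a)-H_c(a)|\lesssim\nu$. Hence
\[
n\,\E_Q[H_\vartheta(a)-H_c(a)]^2\lesssim nN^{-2s}\le N\le2n^{1/(2s+1)} .
\]
Adding the bounds for the two parts proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

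\emph{One episode.} Consider the first $n$ periods of an episode of length $\ell$. If
$n$ is below the threshold in Lemma~\ref{lem:approx}, their regret is at most
$Bn\lesssim1$. Otherwise take $j$ and $Q$ from that lemma. Put
\[
D_t=u_t-a_t,\qquad \Delta_t=H_c(u_t)-H_c(a_t),\qquad b_t=H_{c_t}(u_t)-H_c(u_t).
\]
By \eqref{eq:index}, $m_t(\vartheta,a_t)=\eta(\Delta_t+e_t)$, where
\[
e_t=b_t+(\theta-\theta_0)^\top x_t-H_\vartheta(a_t)+H_c(a_t).
\]
Lemma~\ref{lem:response}(ii) gives $D_t\Delta_t\ge\Delta_t^2$ and
$D_t\Delta_t\ge D_t^2/L$. The mean value theorem gives $\rho_t(a_t)=\bar f_tD_t$ with
$2\eta\le\bar f_t\le M_f$. Therefore, for every $\vartheta$,
\begin{align}
\rho_t(a_t)m_t-\tfrac12m_t^2
&\ge2\eta^2D_t\Delta_t-\eta M_f|D_te_t|-\eta^2\Delta_t^2-\eta^2e_t^2\notag\\
&\ge\frac{\eta^2}LD_t^2-\eta M_f|D_te_t|-\eta^2e_t^2\notag\\
&\ge\frac{\eta^2}{2L}D_t^2-LM_f^2e_t^2 .\label{eq:drift}
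\end{align}
The last step uses $\eta M_f|D_te_t|\le\eta^2D_t^2/(2L)+LM_f^2e_t^2/2$ and
$\eta^2\le LM_f^2/2$. Integrate \eqref{eq:drift} against $Q$, sum over $t$, and apply
Lemmas \ref{lem:bet} and \ref{lem:approx}. Since $g$ is $1$-Lipschitz,
Lemma~\ref{lem:gap} then yields
\begin{equation}\label{eq:episode}
\E\sum_{t=1}^n\gap(p_t,u_t)\lesssim\E\sum_{t=1}^nD_t^2
\lesssim\Psi_s(d,n)+\log\ell+\E\sum_{t=1}^nb_t^2 .
\end{equation}

\emph{All episodes.} Suppose that period $T$ falls in episode $K$. Apply
\eqref{eq:episode} with $n=\ell_k<T$ for $k<K$, and with some $n\le T$ for $k=K$. The
terms $b_t^2$ add up to $V_T(c)$. Since $\ell_K\le(1+T)^2$,
\[
K+1\lesssim\sum_{k\le K}\log\ell_k\le2\log\ell_K\le4\log(1+T)\lesssim\Gamma_d(T).
\]
The numbers $\ell_k$ with $k<K$ are distinct powers of two below $T$. For $s<\infty$
this gives $\sum_{k<K}\ell_k^{1/(2s+1)}\lesssim T^{1/(2s+1)}$. Finally,
$\sum_{k<K}\log\ell_k\le2\log T$, so Lemma~\ref{lem:Gamma} gives
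$\sum_{k<K}\Gamma_d(\ell_k)\le K+2\Gamma_d(T)$. This proves the regret bound. The two
special cases follow from $V_T(c)=0$ and $\Gamma_d(T)\le T^{1/3}$.

\emph{Running time.} Each period requires polynomially many draws from the
distributions \eqref{eq:post}, and $\ell\le(1+T)^2$. It remains to show that one draw
takes polynomial time.

Under any prior, $\vartheta$ is a linear image of a vector $\zeta$ of $h\le d+\ell+2$
independent $\Lap(1)$ variables. In an interpolation model, repeated summation recovers
$\xi$ from its first $s$ values and its $s$-th differences with coefficients of size at
most $(2N)^s\le4^s\sqrt n\le4\ell^{3/2}$. The Lagrange weights are at most
$s^{s-1}\le\ell$ in size. In a quadratic model, $|H_\vartheta|\le W+\sqrt\ell$.

In the coordinates $\zeta$, the density \eqref{eq:post} is thus proportional to
$\exp\{-\|\zeta\|_1-q(\zeta)\}$, where $q$ is a known convex quadratic with polynomially
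bounded coefficients. Also $q\ge-\ell/2$, because $m^2/2-rm\ge-1/2$. Let $P$ be a
polynomial upper bound for $q$ on $[-1,1]^h$. Then $Z_{j,t}\ge2^{-h}e^{-P}$, so the mass
outside $[-S,S]^h$ is at most $h2^he^{P+\ell/2-S}$. A polynomially large $S$ makes this
at most $1/(8\ell)$. On that cube, Lemma~\ref{lem:sample} gives a draw with further
error at most $1/(8\ell)$ in polynomial time. \qed

\begin{remark}\label{rem:nonconvex}
For a common cost and known $\lambda$, the regret bounds do not need convexity of $g$,
although our bound on the running time does. Suppose that each buyer chooses any
solution of \eqref{eq:foc}. Then $\|x_t\|\le R$, $|\theta_0^\top x_t|\le R$ and
$u_t=G(\theta_0^\top x_t)$. Here $G$ is given by \eqref{eq:G}, with $(\nabla c)^{-1}$
read as the $1/\lambda$-Lipschitz map $(\partial c)^{-1}$. Build models $G_\vartheta$
for $G$ on $[-R,R]$ as before, using $w+\kappa g'(w)$ in the quadratic models. Take
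$m_t=\eta[G_\vartheta(\bar w)-a]$, where $\bar w$ is $\theta^\top x_t$ clipped to
$[-R,R]$. The proof of Lemma~\ref{lem:bet} does not use the form of $m_t$. Inequality
\eqref{eq:drift} holds with $\Delta_t=D_t$, $L=1$ and
$|e_t|\lesssim|G_\vartheta(\bar w)-G(\bar w)|+|(\theta-\theta_0)^\top x_t|$. The proof of
Lemma~\ref{lem:approx} bounds both terms, because $\theta$ and $\xi$ are independent
under $Q$.
\end{remark}

\section{Proofs of the Lower Bounds}\label{s:lower}

\subsection{Proof of Theorem \ref{thm:lower}(a)}

Let $d_*=\min\{d,\lceil T^{1/3}\rceil\}$ and $\bar\mu=W_0W_\theta/d_*$. Draw
$\mu_1,\dots,\mu_{d_*}$ independently from the prior of Lemma~\ref{lem:vt} on
$[-\bar\mu,\bar\mu]$. Set $\beta_0=\sum_j(\mu_j/W_0)\mathbf e_j$ and $\alpha_0=0$, so that
$\|\theta_0\|_1\le W_\theta$. For $\zeta\in(0,W_0)$, let
$X_t=W_0\mathbf e_{J_t}+\zeta Y_t$. Here the $J_t$ are uniform on $[d_*]$, the $Y_t$ have
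a fixed continuous density supported in the unit ball, and all these variables are
independent.

We first study an auxiliary problem in which the seller sees $X_t$ in both modes and
the index is $\mu_{J_t}$. Given $J_t=j$ and the other coordinates of $\mu$, the price
$p_t$ is an estimator of $g(\mu_j)$ based on $t-1$ earlier periods. Let $I_0$ be the
maximum of $f^2/[F(1-F)]$ on $[-W,B+W]$. Only outcomes with $J_i=j$ contribute to the
score for $\mu_j$. Their contributions are martingale differences with conditional
variance at most $I_0$, so the Fisher information is at most $I_0(t-1)/d_*$. Lemmas
\ref{lem:gap} and \ref{lem:vt} show that, for every policy and every $\zeta$, the Bayes
regret is at least
\[
\frac{f_0}2\sum_{t=1}^T\frac{g'(-W)^2}{I_0(t-1)/d_*+\pi^2/\bar\mu^2}
\gtrsim\sum_{t=1}^T\frac{d_*}{t-1+d_*^3}\ge d_*\log(1+T/d_*^3).
\]
If $d\le T^{1/3}$, the last expression is at least $\Gamma_d(T)$. Otherwise
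$T^{1/3}\le d_*\le2T^{1/3}$, and it is at least $T^{1/3}\log(9/8)\gtrsim\Gamma_d(T)$.

Now take the strategic problem with $\tilde x_t^0=X_t$ and $A=\Lambda I$, where
$\Lambda\ge\lambda$. The diffeomorphism
$x\mapsto x+\beta_0g'(\beta_0^\top x)/\Lambda$ sends the report to the true feature. If
$h_j$ is the density of $X_t$ given $J_t=j$, the report has conditional density
\[
h_j\bigl(x+\beta_0g'(\beta_0^\top x)/\Lambda\bigr)
\bigl[1+\|\beta_0\|^2g''(\beta_0^\top x)/\Lambda\bigr].
\]
As $\Lambda\to\infty$, the supports stay bounded and this density tends to $h_j(x)$
uniformly in $x$ and $\beta_0$. Fix $\Lambda$ so that the two laws are within total
variation $\zeta$ for all $j$ and $\beta_0$.

Run the policy on both problems with the same random seed and the same $J_t$ and $z_t$,
coupling the observed features maximally. We have $|u_t-\mu_{J_t}|\le W_\theta\zeta$. So
while the histories agree, one more period separates them with probability at most
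$(1+M_fW_\theta)\zeta$. The function $\gap$ is bounded by $B$ and is $2BM_f$-Lipschitz in
$u$. The two regrets therefore differ by $\lesssim T^2\zeta$. For small $\zeta$, the
Bayes regret of the strategic problem is $\gtrsim\Gamma_d(T)$, and some value of $\mu$
attains at least this average. \qed

\subsection{Proof of Theorem \ref{thm:lower}(b)}

We construct $2^N$ instances that have the same reports and different true indices.

\emph{The costs.} Take $\beta_0=W_\theta\mathbf e_1$ and $\alpha_0=0$. Fix
$\bar w\in(0,W_\theta W_0/2]$ with $g''\ge g''(0)/2$ on $[0,\bar w]$, and let
\begin{equation}\label{eq:kappa}
\kappa=\min\{1,\;W_\theta W_0/4,\;W_\theta^2/(2\lambda)\}.
\end{equation}
For constants $K\ge2$ and $\gamma\in(0,1/4]$ to be chosen, set
\[
N=\lceil KT^{1/(2s+1)}\rceil,\quad w_i=\frac{i\bar w}N,\quad q_i=g'(w_i),\quad
\Delta=\frac{\kappa g''(0)\bar w}{2N},\quad\varepsilon=\gamma\Delta^s .
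\]
Consecutive points among $0,\kappa q_1,\dots,\kappa q_N$ are at least $\Delta$ apart. In
particular $\Delta\le\kappa\le1$ and $\varepsilon\le\Delta/4$. Fix a smooth function
$\chi$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. For
$\sigma\in\{-1,1\}^N$, define $C_\sigma$ by $C_\sigma(0)=0$ and
\[
C_\sigma'(y)=\frac1\kappa\Bigl[y-\varepsilon\sum_{i=1}^N\sigma_i\,
\chi\Bigl(\frac{y-\kappa q_i}\Delta\Bigr)\Bigr],
\]
and put $c_\sigma(\delta)=C_\sigma(-W_\theta\delta_1)+\frac\lambda2\sum_{j\ge2}\delta_j^2$.
The bumps do not overlap and vanish near $0$. Hence $C_\sigma'(0)=0$,
\[
|C_\sigma''-1/\kappa|\le\gamma\|\chi'\|_\infty/\kappa,\qquad
|C_\sigma^{(m+1)}|\le\gamma\|\chi^{(m)}\|_\infty/\kappa\quad(2\le m\le s).
\]
Choose $\gamma$ so small, independently of $N$, that $C_\sigma''\ge1/(2\kappa)$ and
$W_\theta^{m+1}|C_\sigma^{(m+1)}|\le M$ for $2\le m\le s$. By \eqref{eq:kappa}, every
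$c_\sigma$ then belongs to $\cC_s$.

\emph{The buyers.} In instance $\sigma$ there are $N$ buyers, all with cost $c_\sigma$.
Buyer $i$ has index
\[
u_i^\sigma=w_i+\kappa q_i+\sigma_i\varepsilon\in(0,W_\theta W_0]
\]
and true features $(u_i^\sigma/W_\theta)\mathbf e_1$. In each period an independent
uniformly chosen buyer arrives and shows her identity. Since
$C_\sigma'(\kappa q_i+\sigma_i\varepsilon)=q_i=g'(w_i)$, condition \eqref{eq:foc} shows
that in a personalized period buyer $i$ reports $(w_i/W_\theta)\mathbf e_1$, whatever
$\sigma$ is.

\emph{Exploration is expensive.} We have
$u_{i+1}^\sigma-u_i^\sigma\ge\bar w/N+\Delta-2\varepsilon\ge\bar w/N$. As $N\ge2$, the
optimal price of a random buyer has variance at least $g'(0)^2\bar w^2/16$. By
Lemma~\ref{lem:gap}, each exploration period costs at least
$\gamma_0=f_0g'(0)^2\bar w^2/32$. Suppose that in some instance the expected number of
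exploration periods exceeds $N/8$. Then the regret there is at least
$\gamma_0N/8\gtrsim T^{1/(2s+1)}$, and we are done. From now on, assume that this
expectation is at most $N/8$ in every instance.

\emph{Neighboring instances are hard to distinguish.} Let $P_\sigma$ be the law of the
seller's seed and observations up to time $T$. Let $\sigma'$ differ from $\sigma$ only in
coordinate $i$. Let $P'$ be the law obtained when the displayed features follow $\sigma$
and the valuations follow $\sigma'$.

The laws $P_\sigma$ and $P'$ differ only in the purchase probabilities of buyer $i$.
These differ by at most $2M_f\varepsilon$ and are bounded away from $0$ and $1$. The
relative entropy between Bernoulli laws with means $p$ and $q$ is at most
$(p-q)^2/[q(1-q)]$. By the chain rule,
\[
\KL(P_\sigma\|P')\lesssim T\varepsilon^2/N\lesssim K^{-(2s+1)} .
\]
Choose the constant $K$ so large that Pinsker's inequality gives
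$\TV(P_\sigma,P')\le1/8$. The laws $P'$ and $P_{\sigma'}$ can be coupled to agree until
buyer $i$ arrives in an exploration period. The mode is chosen before the arrival, so
this happens with probability at most $(N/8)/N=1/8$. Thus
$\TV(P_\sigma,P_{\sigma'})\le1/4$.

\emph{Conclusion.} Let $p_t(i)$ be the price that buyer $i$ would face if she arrived at
time $t$. It is the same function of the seed and the past in every instance. The
optimal prices for buyer $i$ under $\sigma$ and $\sigma'$ differ by at least
$2g'(0)\varepsilon$. Hence
\[
\E_\sigma[p_t(i)-g(u_i^\sigma)]^2+\E_{\sigma'}[p_t(i)-g(u_i^{\sigma'})]^2
\ge2g'(0)^2\varepsilon^2[1-\TV(P_\sigma,P_{\sigma'})]\ge\tfrac32g'(0)^2\varepsilon^2 .
\]
Average over $i$ and $\sigma$, sum over $t$ and apply Lemma~\ref{lem:gap}. Some instance
has regret $\gtrsim T\varepsilon^2\gtrsim TN^{-2s}\gtrsim T^{1/(2s+1)}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}(c)}

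Take $\beta_0=W_\theta\mathbf e_1$, $\alpha_0=0$ and $\kappa$ as in \eqref{eq:kappa}. Put
$\kappa_+=\kappa$ and $\kappa_-=\kappa(1-\frac12\sqrt{V/T})$. There are two equally likely
hidden types. Type $\pm$ has cost matrix $(W_\theta^2/\kappa_\pm)I\succeq\lambda I$, index
$u_\pm=\kappa_\pm g'(0)$ and features $(u_\pm/W_\theta)\mathbf e_1$. Let $c$ be the cost of
type $+$. Lemma~\ref{lem:response}(iv) gives $V_T(c)\le T(\kappa_+-\kappa_-)^2\le V$. By
\eqref{eq:foc}, both types report $0$, so in either mode the price is independent of the
type. By Lemma~\ref{lem:gap}, each period costs at least
$\frac{f_0}8[g(u_+)-g(u_-)]^2\gtrsim V/T$. \qed

\section{Technical Lemmas}\label{s:tech}

\begin{lemma}\label{lem:gap}
For $p\in[0,B]$ and $u\in U$, we have
$\frac{f_0}2[p-g(u)]^2\le\gap(p,u)\lesssim[p-g(u)]^2$.
\end{lemma}
\begin{proof}
Differentiation gives $\partial_p\rev(p,u)=-f(p-u)[\phi(p-u)-\phi(g(u)-u)]$. On
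$[-W,B+W]$, log-concavity of $1-F$ gives $\phi'\ge1$, and continuity gives
$\phi'\lesssim1$. Integrate from $g(u)$ to $p$.
\end{proof}

\begin{lemma}\label{lem:Gamma}
For $d,n\ge1$, we have $\frac13\log(1+n)\le\Gamma_d(n)\le n^{1/3}$ and
$d_n\le d_n\log(en/d_n^3)\le5\Gamma_d(n)$. For $1\le n<T$, we have
$\Gamma_d(n)\le1+\Gamma_d(T)\log n/\log T$.
\end{lemma}
\begin{proof}
The function $\Gamma_d(n)$ increases in $d$ from $\log(1+n^{1/3})$ to its limit
$n^{1/3}$, which gives the first claim. For the second, put $y=n^{1/3}/d$. If $y\ge1$,
then $d_n=d$ and $1+3\log y\le5\log(1+y)$. If $y<1$, then $d_n=dy$, the logarithm equals
one, and $\log(1+y)\ge y\log2$. For the third, $v\mapsto\Gamma_d(e^v)$ is convex and its
value at $0$ lies in $[0,1]$.
\end{proof}

The last two lemmas are quoted from the literature.

\begin{lemma}[\citealp{Applegate1991}; see also \citealp{Lovasz2007}]\label{lem:sample}
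Let $\Phi$ be a convex $K$-Lipschitz function on $[-S,S]^h$, given by an evaluation
oracle. One can draw from a law within total variation $\epsilon$ of the density
proportional to $e^{-\Phi}$ on this cube, in time polynomial in $h$, $S$, $K$ and
$1/\epsilon$.
\end{lemma}

\begin{lemma}[van Trees inequality; \citealp{Gill1995}]\label{lem:vt}
Let $\mu$ have density $\bar\mu^{-1}\cos^2(\pi\mu/(2\bar\mu))$ on $[-\bar\mu,\bar\mu]$.
Suppose that the likelihood of the data is continuously differentiable in $\mu$, with a
score of mean zero and Fisher information at most $\mathcal I$. Then for every
continuously differentiable $g$ and every estimator $\hat g$,
\[
\E[\hat g-g(\mu)]^2\ge\frac{[\E g'(\mu)]^2}{\mathcal I+\pi^2/\bar\mu^2}.
\]
\end{lemma}

\end{document}
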